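# Langevin dynamics for Gaussian matrix factorization mixes in polynomial time at every rank and temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric matrix factorization with a Gaussian prior and Gaussian noise. After rescaling, its posterior is proportional to $\exp(-\frac14\|A-XX^\top\|_F^2)$ on real $m\times n$ matrices, and is in general not log-concave. Polynomial-time sampling was known for rank one and for polynomially small noise. We prove that, modulo rotations of the factor, plain Langevin dynamics has relaxation time at most $\lambda_{\max}(A)_++\sqrt m$, for every rank and every symmetric matrix $A$. From any starting point it mixes in total variation within a logarithmic factor of this time. No eigenvalue gap, planted signal or warm start is needed, and the bound is optimal in the worst case up to a constant. As consequences, the posterior can be sampled and its partition function approximated to any relative accuracy in polynomial time, and the replica overlap concentrates without Bayes-optimality. The proof restricts observables to a family of ellipses on which the nonlinear part of the dynamics acts by Möbius transformations.

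## 1 Introduction

### 1.1 Motivation

Maillard, Krzakala, Mézard and Zdeborová [1] raise two questions about matrix factorization at extensive rank: what can be inferred, and which algorithms can do it. They show that the mean-field equations of [2] miss relevant terms, and compute the first corrections. In the symmetric Gaussian setting they also obtain the limiting free entropy and the optimal denoiser. The algorithmic question remained open even there. They report that naive iterations of the corrected equations diverge or collapse, and the asymptotic formulas give neither samples from the posterior nor the partition function of a finite instance.

The same measure is a basic test case for sampling beyond log-concavity. Moitra and Risteski [3] treat it at very low temperature, and Ge, Lee, Lu and Risteski [4] at rank one. The latter pose the case of arbitrary rank and arbitrary temperature as an open problem [4, Section 1.2]. The energy has no spurious local minima, but this does not settle the matter, because unimodal posteriors can have exponentially large entropic barriers [5].

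We solve this problem by showing that gradient descent with thermal noise always equilibrates in polynomial time.

### 1.2 Setting of the problem

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants.

**Model (Gaussian symmetric factorization, [1, Section 3.1]).** Let $m,n\ge1$ and $\Delta>0$, and let $Y$ be any real symmetric $m\times m$ matrix. Set

$$H(\mathbf X)=\frac1{4\Delta}\Big|Y-\frac{\mathbf X\mathbf X^\top}{\sqrt n}\Big|^2,\qquad \mathcal Z_{Y,n}=\int e^{-H}\,d\gamma, \tag{1}$$

where $\gamma$ is the standard Gaussian measure on $\mathbb R^{m\times n}$. The posterior is $e^{-H}\gamma/\mathcal Z_{Y,n}$. Up to an explicit constant, the single-instance free entropy is $(nm)^{-1}\ln\mathcal Z_{Y,n}$.

**Reduced variables –** Put $X=(n\Delta)^{-1/4}\mathbf X$ and $A=Y/\sqrt\Delta-\sqrt{n\Delta}\,I$. The posterior becomes

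$$\mu(dX)\propto e^{-U(X)}dX,\qquad U(X)=\tfrac14|A-XX^\top|^2 . \tag{2}$$

A flat prior, as in [3, 4], only changes the matrix $A$. The Langevin dynamics of (2) and its generator are

$$dX_t=b(X_t)\,dt+\sqrt2\,dB_t,\qquad b(X)=(A-XX^\top)X,\qquad L=\nabla\!\cdot\!\nabla+\langle b,\nabla\rangle . \tag{3}$$

We denote its semigroup by $P_t$, and set

$$a=\max(\lambda_{\max}(A),0),\qquad K=a+\sqrt m\ \ge 1 .$$

**Rotation symmetry –** A function or measure is called *invariant* if it is unchanged by $X\mapsto XO$ for all $O\in O(n)$. The invariant functions are the functions of $XX^\top$, and $P_t$ preserves them. This symmetry has to be factored out: already for $m=n=1$ and large $A$, the sign of $X$ relaxes exponentially slowly.

### 1.3 Related works

**Extensive-rank statics –** The limiting free entropy in [1] rests on the asymptotics of spherical integrals [6, 7], whose numerical evaluation is studied in [8]. The limiting posterior mean is the estimator of [9]. These results describe the leading order as the dimensions diverge.

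**Sampling –** The guarantee of [3] needs an inverse temperature exceeding a polynomial in the dimension and the condition number, and a start near the set of minimizers. The algorithm of [4] is a rejection sampler for rank one. Leake, McSwiggen and Vishnoi [10] sample exponential densities on unitary orbits, by a reduction to log-concave sampling that is specific to complex matrices. More recently, [11] studies Langevin dynamics on the sphere for spiked matrices, and [12] gives sufficient conditions for rapid mixing on manifolds in terms of the temperature and the saddle points.

**Origin of the tools –** At zero temperature, $XX^\top$ solves a Riccati equation, a fact used at extensive rank in [13]. The triangular drift of Section 2.1 is an analogue of the deflation rules of Oja and Karhunen [14] and Sanger [15]. The idea of following one-dimensional projective fibres comes from products of random matrices [16, 17]. The energy of Section 2.3 is that of Douglas [18], and its Möbius invariance is classical. We differentiate it along the semigroup in the manner of Bakry and Émery [19]. The new steps are the identity of Lemma 4 and its combination with this energy.

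### 1.4 Organization of the paper and main results

- Section 2 proves the mixing bound and transfers it to a non-symmetric model.
- Section 3 derives its algorithmic and statistical consequences, and shows that it is optimal.
- The appendices contain routine estimates.

**Rapid mixing –** Our main result holds for every instance.

**Theorem 1.** *Let $m,n\ge1$ and let $A$ be any real symmetric $m\times m$ matrix.*

*(i) Every invariant $f\in H^1(\mu)$ satisfies*
$$\operatorname{Var}_\mu f\le K\int|\nabla f|^2\,d\mu .$$

*(ii) For every initial condition and every $t\ge0$, with $X\sim\mu$,*
$$d_{\rm TV}\big(X_tX_t^\top,\ XX^\top\big)\le 15\,nK^2\,e^{-t/(2K)} .$$
*If the law of $X_0$ is invariant, for instance if $X_0=0$, the same bound holds for $d_{\rm TV}(X_t,X)$.*

In the variables of (1), times are multiplied by $\sqrt{n\Delta}$. The relaxation time is then at most

$$\big(\sqrt n\,\lambda_{\max}(Y)-n\Delta\big)_++\sqrt{nm\Delta}.$$

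In the extensive-rank regime, $m/n$ and $\Delta$ are fixed and $\|Y\|=O(\sqrt n)$. There the relaxation time is $O(n)$ and the mixing time is $O(n\ln n)$.

**Algorithms –** The simplest discretization of (3) suffices.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$.*

*(i) Put $T=2K\ln(30nK^2/\varepsilon)$ and $\Lambda=\|A\|+nK$. Let $N\ge CT^2\Lambda^4/\varepsilon^2$ be an integer and $h=T/N$. With independent standard Gaussian matrices $\xi_k$, the iteration*
$$\hat X_0=0,\qquad \hat X_{k+1}=\hat X_k+h\,b(\hat X_k)+\sqrt{2h}\,\xi_k$$
*satisfies $d_{\rm TV}(\hat X_N,\mu)\le\varepsilon$.*

*(ii) A randomized algorithm computes $\ln\mathcal Z_{Y,n}$ within $\pm\varepsilon$ with probability at least $1-\delta$. Its number of arithmetic operations is polynomial in $m,n,\|Y\|,\Delta,1/\Delta,1/\varepsilon$ and $\ln(1/\delta)$.*

**Optimality –** The order of the constant in Theorem 1 is attained.

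**Theorem 3.** *Let $m>n\ge1$ and $s\ge C\sqrt m$, and take $A=s\,\mathrm{diag}(2I_{n-1},I_2,0_{m-n-1})$. Then the best constant in Theorem 1(i) is at least $cK$.*

## 2 Derivation of the mixing bound

### 2.1 Sketch of the computation

Split off the last column, $X=(V,x)$, with $V\in\mathbb R^{m\times(n-1)}$ (empty if $n=1$). If $f$ is smooth and invariant, then $\langle\nabla f(X),X\omega\rangle=0$ for every antisymmetric $\omega$. The choice

$$\omega=\begin{pmatrix}0&-V^\top x\\ x^\top V&0\end{pmatrix}$$

gives $\langle\nabla_Vf,xx^\top V\rangle=\langle\nabla_xf,VV^\top x\rangle$. Therefore

$$Lf=\nabla\!\cdot\!\nabla f+\big\langle\nabla_Vf,(A-VV^\top)V\big\rangle+\big\langle\nabla_xf,(A-2VV^\top)x-|x|^2x\big\rangle . \tag{4}$$

In this form $V$ does not feel $x$, and $x$ follows a rank-one dynamics in the deflated matrix $A-2VV^\top$.

We will let $x$ range over an ellipse centred at the origin. All its points can be evolved together so that they remain on an ellipse, at the price of a Möbius reparametrization. This reparametrization can be strongly expanding, so we measure oscillations with a seminorm that does not see it. The noise then gives strict decay, because one of its components rotates the ellipse along itself.

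### 2.2 The dynamics along an ellipse

Let $e_\theta=(\cos\theta,\sin\theta)^\top$ and $e'_\theta=Je_\theta$, where $J$ is the rotation by $\pi/2$. For an invariant $f$ and $W\in\mathbb R^{m\times2}$, define

$$\phi(V,W;\theta)=f(V,We_\theta).$$

This function is $\pi$-periodic in $\theta$, since $f(V,-x)=f(V,x)$. On pairs $(V,W)$ we introduce the diffusion generator

$$\mathcal G=\nabla_V\!\cdot\!\nabla_V+\nabla_W\!\cdot\!\nabla_W+\big\langle(A-VV^\top)V,\nabla_V\big\rangle+\big\langle(A-2VV^\top-WW^\top)W,\nabla_W\big\rangle .$$

Its coefficients do not depend on $\theta$.

**Lemma 4.** *For every smooth invariant $f$,*
$$(Lf)(V,We_\theta)=\mathcal G\phi+v_W(\theta)\,\partial_\theta\phi,\qquad v_W(\theta)=\langle We_\theta,We'_\theta\rangle .$$
*The function $v_W$ is a linear combination of $\cos2\theta$ and $\sin2\theta$.*

*Proof.* Put $x=We_\theta$ and $y=We'_\theta$. Then

$$\nabla_W\phi=(\nabla_xf)\,e_\theta^\top,\qquad \partial_\theta\phi=\langle\nabla_xf,y\rangle .$$

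Since $|e_\theta|=1$, the Laplacian of $\phi$ in $W$ equals the Laplacian of $f$ in $x$. Moreover $WW^\top=xx^\top+yy^\top$, so the last term of $\mathcal G\phi$ is

$$\big\langle\nabla_xf,\ (A-2VV^\top)x-|x|^2x-\langle x,y\rangle y\big\rangle .$$

Comparison with (4) gives the identity. Finally $v_W=\frac12\partial_\theta|We_\theta|^2$, which has the stated form. ∎

### 2.3 Decay of the Douglas energy

For smooth $\pi$-periodic functions, expanded as $\phi=\sum_k\hat\phi_ke^{2ik\theta}$, let

$$\mathcal D(\phi,\chi)=\sum_{k\in\mathbb Z}|k|\,\hat\phi_{-k}\,\hat\chi_k,\qquad \mathcal D(\phi)=\mathcal D(\phi,\phi).$$

This is a symmetric bilinear form, nonnegative on real functions.

**Lemma 5.** *For real $\phi$, we have $\mathcal D(\phi')\ge4\mathcal D(\phi)$. Moreover $\mathcal D(\phi,v\phi')=0$ if $v$ is a linear combination of $\cos2\theta$ and $\sin2\theta$.*

*Proof.* The first claim follows from $\mathcal D(\phi')=4\sum|k|^3|\hat\phi_k|^2$. For the second,

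$$\mathcal D(\phi,e^{2i\theta}\phi')=2i\sum_k|k|(k-1)\,\hat\phi_{-k}\,\hat\phi_{k-1}.$$

Every integer satisfies $|k|(k-1)=|k-1|k$. Hence the substitution $k\mapsto1-k$ changes the sign of the summand, and the sum vanishes. Take real and imaginary parts. ∎

Fix a measurable invariant $f$ with values in $[0,1]$, and let $u_t=P_{t+1/K}f$ for $t\ge0$. By parabolic regularity, $u$ is smooth in $(t,X)$ and solves $\partial_tu=Lu$. Lemma 9(c), applied to $P_tf$, gives $|\nabla u_t|^2\le K$ for all $t\ge0$. Set

$$\phi_t(V,W;\theta)=u_t(V,We_\theta),\qquad D_t(V,W)=\mathcal D\big(\phi_t(V,W;\cdot)\big),\qquad \rho=|W|^2 .$$

Parseval's identity gives the a priori bound

$$D_t\le E_t:=\sum_kk^2|\hat\phi_{t,k}|^2=\frac1{4\pi}\int_0^\pi(\partial_\theta\phi_t)^2\,d\theta\le\frac{K\rho}8 . \tag{5}$$

**Proposition 6.** *For all $t\ge0$ and all $V,W$,*
$$D_t(V,W)\le\frac K8\,(\rho+K^3)\,e^{-2t/K}.$$

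*Proof.* **A differential inequality –** By Lemma 4, $\partial_t\phi_t=\mathcal G\phi_t+v_W\partial_\theta\phi_t$. By Lemma 5 the second term does not contribute to $\partial_tD_t$, so $\partial_tD_t=2\mathcal D(\phi_t,\mathcal G\phi_t)$. The product rule for $\mathcal G$ then gives

$$(\partial_t-\mathcal G)D_t=-2\sum_\ell\mathcal D(\partial_\ell\phi_t), \tag{6}$$

where $\ell$ runs over any orthonormal basis of the space of pairs $(V,W)$.

At a point with $W\neq0$, choose a basis containing the unit vector $(0,WJ)/\sqrt\rho$. The derivative of $\phi_t$ in this direction is $\partial_\theta\phi_t/\sqrt\rho$. By Lemma 5, the right side of (6) is at most $-8D_t/\rho$. At $W=0$ we have $D_t=0$, and the right side is nonpositive. In all cases,

$$(\partial_t-\mathcal G+\kappa)D_t\le0,\qquad \kappa=\frac8{\max(\rho,K)} . \tag{7}$$

**A Lyapunov function –** We have $A-2VV^\top\preceq aI$. Also $|W^\top W|^2\ge\rho^2/2$, because $W^\top W$ is a $2\times2$ matrix. Hence

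$$\mathcal G\rho\le4m+2a\rho-\rho^2\le4K^2-\rho^2/2 . \tag{8}$$

We claim that $\psi=\rho+K^3$ satisfies

$$(\mathcal G-\kappa+2/K)\psi\le0 . \tag{9}$$

If $\rho\le K$, the left side is at most $4K^2-6\psi/K<0$. If $\rho=Kz$ with $z\ge1$, it is at most

$$K^2\Big(6-\frac{z^2}2-\frac8z\Big)+2z-8 .$$

The bracket is nonpositive, by the arithmetic–geometric mean inequality applied to $z^2/2$, $4/z$, $4/z$. As $K\ge1$, the expression is therefore at most $6-z^2/2+2z-8=-(z-2)^2/2\le0$. This proves (9).

**Comparison –** Let $(V_s,W_s)$ be the diffusion generated by $\mathcal G$, started at $(V,W)$. It does not explode, because $\mathcal G(|V|^2+|W|^2)$ is bounded above. Put $\mathcal E_s=\exp(-\int_0^s\kappa(W_r)\,dr)$.

By (7) and Itô's formula, $\mathcal E_sD_{t-s}(V_s,W_s)$ is a local submartingale on $[0,t]$. By (5) it lies between $0$ and $K\rho_s/8$. By (8), $\mathcal G\rho^2=2\rho\,\mathcal G\rho+8\rho$ is bounded above, so the values of $\rho$ at stopping times in $[0,t]$ are bounded in $L^2$. The local submartingale is thus uniformly integrable, and is a true submartingale.

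By (9), $e^{2s/K}\mathcal E_s\psi(W_s)$ is a nonnegative local supermartingale, hence a supermartingale. Combining these two facts with (5),

$$D_t(V,W)\le\mathbb E\big[\mathcal E_tD_0(V_t,W_t)\big]\le\frac K8\,\mathbb E\big[\mathcal E_t\psi(W_t)\big]\le\frac K8\,e^{-2t/K}\psi(W). \qquad∎$$

### 2.4 From ellipses to total variation

*Proof of Theorem 1.* Keep $f$ and $u_t$ as above, and fix $\eta\in(0,1)$.

**Erasing one column –** Take $W=(x,0)$, so that $\phi_t(0)=u_t(V,x)$ and $\phi_t(\pi/2)=u_t(V,0)$. The Cauchy–Schwarz and Hölder inequalities give

$$|\phi_t(0)-\phi_t(\pi/2)|^2\le4\sum_{k\ne0}|k|^{-1-\eta}\sum_k|k|^{1+\eta}|\hat\phi_{t,k}|^2\le8(1+\eta^{-1})\,D_t^{1-\eta}E_t^{\eta}.$$

By (5) and Proposition 6,

$$|u_t(V,x)-u_t(V,0)|\le\sqrt{(1+\eta^{-1})K(|x|^2+K^3)}\;e^{-(1-\eta)t/K},$$

uniformly in $V$.

**Erasing all columns –** The function $u_t$ is symmetric under permutations of the columns, so we may erase them one after another. With $R=|X|^2/n$, concavity of the square root yields

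$$|u_t(X)-u_t(0)|\le n\sqrt{(1+\eta^{-1})K(R+K^3)}\;e^{-(1-\eta)t/K}.$$

Now apply $P_{1/K}$. Lemma 9(b) gives $P_{1/K}R\le3K/2$ at every point. By Jensen's inequality, for all $X,X'$,

$$|P_{t+2/K}f(X)-P_{t+2/K}f(X')|\le nK^2\sqrt{10(1+\eta^{-1})}\;e^{-(1-\eta)t/K}. \tag{10}$$

Averaging over $X'\sim\mu$ gives the same bound for $|P_{t+2/K}f(X)-\mu(f)|$.

**Total variation –** Take $\eta=1/2$. Shifting the time by $2/K$ costs a factor at most $e$, and $e\sqrt{30}<15$. For times below $2/K$ the claimed bound exceeds one. This proves the first assertion of (ii).

If the law of $X_0$ is invariant, so is that of $X_t$. Any test function can then be replaced by its average over $O(n)$, which proves the second assertion.

**Spectral gap –** The semigroup $P_t$ is self-adjoint on $L^2(\mu)$, with Dirichlet form $\int|\nabla f|^2d\mu$. Let $\nu$ be the spectral measure of $f-\mu(f)$ for $-L$. By (10),

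$$\int e^{-2\lambda t}\,d\nu(\lambda)=O\big(e^{-2(1-\eta)t/K}\big)\qquad(t\to\infty)$$

for every $\eta$. Thus $\nu$ is supported in $[1/K,\infty)$. If $f\in H^1(\mu)$, it follows that

$$\operatorname{Var}_\mu f=\int d\nu\le K\int\lambda\,d\nu=K\int|\nabla f|^2d\mu .$$

Affine rescaling and truncation remove the restriction $0\le f\le1$. ∎

### 2.5 Non-symmetric factorization

For rectangular data it is customary to add a term that balances the two factors [20]. Theorem 1 covers the resulting model.

**Corollary 7.** *Let $Y\in\mathbb R^{m\times p}$ and $\lambda\ge0$. Consider the measure on pairs $F\in\mathbb R^{m\times n}$, $G\in\mathbb R^{p\times n}$ with energy*
$$\tfrac12|Y-FG^\top|^2+\tfrac18|F^\top F-G^\top G|^2+\tfrac\lambda2\big(|F|^2+|G|^2\big).$$
*For functions invariant under $(F,G)\mapsto(FO,GO)$, it satisfies a Poincaré inequality with constant $2(\|Y\|-\lambda)_++\sqrt{2(m+p)}$. It can be sampled to total variation error $\varepsilon$ in time polynomial in $m,p,n,\|Y\|,\lambda,1/\varepsilon$.*

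*Proof.* Set

$$X=2^{-1/4}\begin{pmatrix}F\\G\end{pmatrix},\qquad A=\sqrt2\begin{pmatrix}-\lambda I&Y\\Y^\top&-\lambda I\end{pmatrix}.$$

Since $|F^\top F+G^\top G|^2=|F^\top F-G^\top G|^2+4|FG^\top|^2$, the energy equals $U(X)$ up to an additive constant. Apply Theorems 1(i) and 2(i). The change of scale multiplies the Poincaré constant by $\sqrt2$. ∎

## 3 Consequences and optimality of the bound

### 3.1 Sampling and the single-instance free entropy

*Proof of Theorem 2.* For (i), start (3) at $X_0=0$. Theorem 1(ii) gives $d_{\rm TV}(X_T,\mu)\le\varepsilon/2$. Appendix B shows that $d_{\rm TV}(X_T,\hat X_N)\le\varepsilon/2$.

For (ii) we use the classical reduction of counting to sampling [21]. Since $\int|\mathbf X\mathbf X^\top|^2d\gamma=mn(m+n+1)$, the integer

$$M=\Big\lceil\frac{|Y|^2+m(m+n+1)}{2\Delta}\Big\rceil$$

is at least $\int H\,d\gamma$. Let $\langle\cdot\rangle_\beta$ be the average under the probability measure proportional to $e^{-\beta H}\gamma$. Then

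$$\mathcal Z_{Y,n}=\prod_{j=0}^{M-1}z_j,\qquad z_j=\big\langle e^{-H/M}\big\rangle_{j/M}.$$

The mean $\langle H\rangle_\beta$ is nonincreasing in $\beta$, so Jensen's inequality gives $z_j\in[e^{-1},1]$.

The measure with $j=0$ is Gaussian. For $j\ge1$ it is the posterior with noise level $\Delta M/j\in[\Delta,\Delta M]$, which (i) samples in polynomial time with error $\varepsilon/(12M)$. The variable $e^{-H/M}$ lies in $[0,1]$. By Hoeffding's inequality, $CM^2\varepsilon^{-2}\ln(2M/\delta)$ independent samples for each $j$ determine all the $z_j$ within $\varepsilon/(6M)$, with probability at least $1-\delta$. Each $\ln z_j$ is then known within $\varepsilon/M$. ∎

### 3.2 Concentration of the overlap

As in [1], write $\mathbf S=\mathbf X\mathbf X^\top/\sqrt{nm}$. The following statement does not use the Nishimori identity, so it also holds for mismatched or adversarial data.

**Corollary 8.** *Let $n\to\infty$ with $m/n\to\alpha>0$, $\Delta$ fixed and $\|Y\|=O(\sqrt n)$. For two independent posterior samples, the overlap $q=m^{-1}\operatorname{Tr}(\mathbf S_1\mathbf S_2)$ has variance $O(1/n)$.*

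*Proof.* In reduced variables, $q=\Delta m^{-2}Q$ with $Q=\operatorname{Tr}(X_1X_1^\top X_2X_2^\top)$. The function $Q$ is invariant in each replica, and

$$|\nabla_{X_1}Q|^2\le4n\|X_1\|^2\|X_2\|^4 .$$

Subadditivity of the variance, Theorem 1(i) and Lemma 10 give $\operatorname{Var}Q\le CnK(K+\sqrt n)^3$. This is $O(n^3)$, since $K=O(\sqrt n)$. ∎

### 3.3 A slowest instance

In the instance of Theorem 3, $n-1$ directions of $XX^\top$ are pinned. The last one diffuses on a circle of radius $\sqrt s$, which takes a time of order $s$. We make this precise uniformly in the dimensions.

*Proof of Theorem 3.* Write $A=sA_0$ and $X=\sqrt s\,Z$. Then $U=s^2U_0(Z)$, with $U_0(Z)=\frac14|A_0-ZZ^\top|^2$. Note that $K\le3s$. Fix a small absolute constant $\delta>0$.

**Typical samples are almost locally optimal –** By Lemma 10, $\|Z\|\le4$ outside an event of probability $5^ne^{-s^2/4}$. For fixed $w\in\mathbb R^m$ and $v\in\mathbb R^n$, translation invariance of Lebesgue measure gives

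$$\int e^{s^2[U_0(Z)-U_0(Z+wv^\top)]}\,d\mu=1 .$$

So this translation lowers $U_0$ by $\delta/2$ or more with probability at most $e^{-s^2\delta/2}$.

When $\|Z\|\le4$, the map $(w,v)\mapsto U_0(Z+wv^\top)$ is $C$-Lipschitz on $\{|w|\le6,\ |v|\le1\}$, because $\|\nabla U_0\|$ is bounded there. Take a union bound over a net of size $(C/\delta)^{m+n}$. If $s/\sqrt m$ is large enough in terms of $\delta$, then with probability at least $1/2$,

$$\|Z\|\le4,\qquad U_0(Z+wv^\top)\ge U_0(Z)-\delta\quad\text{for all }|w|\le6,\ |v|\le1 . \tag{11}$$

**Structure of such samples –** Assume (11) and put $S=ZZ^\top$. Below, $o(1)$ denotes a number or matrix whose operator norm tends to zero with $\delta$, uniformly in $m$ and $n$.

Taking $|w|=\sqrt\delta$ in (11) and expanding to second order, using (12) below, gives $(A_0-S)Z=o(1)$.

Let $\sigma$ be the smallest eigenvalue of $Z^\top Z$, let $v$ be a corresponding unit eigenvector, and put $z=Zv$. Let $\tau=\lambda_{\max}(A_0-S)$, with an eigenvector $y$ normalized by $|y|^2=\tau$. We have $1\le\tau\le2$, because $S\succeq0$ has rank at most $n$, while $A_0\succeq I$ on a space of dimension $n+1$. The translation by $(y-z)v^\top$ replaces $S$ by $S-zz^\top+yy^\top$. Thus (11) gives

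$$-4\delta\le2z^\top(A_0-S)z-2\tau^2+|zz^\top-yy^\top|^2\le o(1)+\sigma^2-\tau^2 .$$

It follows that $\sigma\ge\tau-o(1)\ge1-o(1)$.

The rank-$n$ projector $\Pi=Z(Z^\top Z)^{-1}Z^\top$ therefore satisfies $(A_0-S)\Pi=o(1)$, that is, $S=A_0\Pi+o(1)$. Transposing shows that $A_0\Pi-\Pi A_0=o(1)$. The spectrum of $A_0$ lies in $\{0,1,2\}$, so the off-diagonal blocks of $\Pi$ in its eigenspaces are $o(1)$. Delete these blocks and round the eigenvalues to $0$ or $1$. This gives a rank-$n$ projector $\Pi'$ that commutes with $A_0$ and satisfies $S=A_0\Pi'+o(1)$.

Since $\sigma\ge1-o(1)$, the projector $\Pi'$ vanishes on $\ker A_0$. Its rank on the plane $\ker(A_0-I)$ is therefore one or two. If it were two, $\Pi'$ would miss a direction of $\ker(A_0-2I)$. We would then have $\tau=2-o(1)$ and $\sigma=1+o(1)$, a contradiction. So the $2\times2$ block of $S$ on this plane is within $o(1)$ of a rank-one projector. For small $\delta$, its eigenvalues differ by at least $1/2$.

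**Test functions –** Let $r_1,r_2$ be rows $n$ and $n+1$ of $X$, and set

$$f_1=|r_1|^2-|r_2|^2,\qquad f_2=2\langle r_1,r_2\rangle .$$

Both are invariant. Both have mean zero, because $\mu$ is unchanged by exchanging the two rows or changing the sign of one. The sum $f_1^2+f_2^2$ is the squared difference of the eigenvalues of the corresponding block of $XX^\top$. Hence

$$\operatorname{Var}f_1+\operatorname{Var}f_2\ge s^2/8 .$$

On the other hand, $|\nabla f_i|^2=4(|r_1|^2+|r_2|^2)\le8\|X\|^2$, whose mean is at most $Cs$ by Lemma 10. The best Poincaré constant is thus at least $cs\ge cK/3$. ∎

## Conclusion and openings

Up to its rotation symmetry, the symmetric Gaussian model of [1] has no dynamical bottleneck, whatever the rank, the noise level and the data.

Three questions remain open.

- Theorem 3 concerns the worst case. For typical planted data the relaxation may be much faster, and we do not determine its order.
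- The triangular form (4) uses the exact shape of the quartic term. Our proof does not cover the non-symmetric Gaussian model without the balancing term, or models with unobserved entries, including an unobserved diagonal.
- For non-Gaussian entrywise priors the rotation symmetry is lost, and the method gives no information.

## A A priori estimates

**Lemma 9.** *Let $R=|X|^2/n$.*

*(a) The diffusion (3) does not explode. From a deterministic start, $\mathbb ER_t^p\le R_0^p+C_pK^p$ for every integer $p\ge1$.*

*(b) From every starting point, $\mathbb ER_t\le K+1/(2t)$.*

*(c) If $0\le f\le1$ is measurable, then $|\nabla P_{1/K}f|^2\le K$.*

*Proof.* Since $|X^\top X|^2\ge|X|^4/n$, we have $LR\le2(m+aR-R^2)$. Also $|\nabla R|^2\le4R$. Hence

$$LR^p\le2pR^{p-1}(m+2p+aR-R^2)\le C_pK^{p+1}-KR^p,$$

which gives (a) by Itô's formula and localization.

By Jensen's inequality, $y(t)=\mathbb ER_t$ satisfies $y'\le2(m+ay-y^2)$. For $y\ge K$, the right side is at most $-2(y-K)^2$. Integrating gives (b).

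For (c), the Hessian of $U$ in a direction $\Xi$ is

$$\nabla^2U[\Xi,\Xi]=\big\langle\Xi,(XX^\top-A)\Xi\big\rangle+\tfrac12|X\Xi^\top+\Xi X^\top|^2\ge-K|\Xi|^2 . \tag{12}$$

Under this lower bound, the reverse local Poincaré inequality [19, Theorem 4.7.2] states that

$$\frac{1-e^{-2Kt}}K\,|\nabla P_tf|^2\le P_t(f^2)-(P_tf)^2 .$$

It extends to bounded measurable $f$ by approximation. The right side is at most $1/4$, and we take $t=1/K$. ∎

**Lemma 10.** *For $t\ge0$, we have $\mu\big(\|X\|^2\ge4(K+t)\big)\le5^ne^{-t^2/4}$. Consequently $\int\|X\|^{2p}d\mu\le C_p(K+\sqrt n)^p$.*

*Proof.* Write $X=(V,x)$ and condition on $V$ and $x/|x|$. Then $r=|x|^2$ has a density $g(r)\propto r^{m/2-1}e^{a'r/2-r^2/4}$, for some $a'\le a$. For $r\ge K$ we have $(\ln g)'(r)\le-(r-K)/2$, so $g(r+t)\le e^{-t^2/4}g(r)$. Integrating over $r\ge K$ gives

$$\mu(|x|^2\ge K+t)\le e^{-t^2/4}.$$

By invariance, the same bound holds for $|Xv|^2$ with any unit vector $v$. The unit sphere of $\mathbb R^n$ has a $\frac12$-net with at most $5^n$ points, and $\|X\|\le2\max|Xv|$ over this net. A union bound gives the tail estimate, and integrating it gives the moments. ∎

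## B The discretization error

We follow the path-space comparison used in [22]. Let $\bar t=h\lfloor t/h\rfloor$, and interpolate the iteration by $d\hat X_t=b(\hat X_{\bar t})\,dt+\sqrt2\,dB_t$. This drift and that of (3) are square-integrable on $[0,T]$ along every continuous path. By Girsanov's theorem [23, Chapter 7], the two path laws are equivalent, and

$$\mathrm{KL}(X\,\|\,\hat X)=\frac14\int_0^T\mathbb E\,|b(X_t)-b(X_{\bar t})|^2\,dt .$$

The expectation involves only the exact diffusion, started at $0$.

By Lemma 9(a), the $L^4$ norm of $\|A\|+|X_t|^2$ is at most $C\Lambda$, and that of $|b(X_t)|$ is at most $C\Lambda^{3/2}$. We have $h\le1/\Lambda$ and $mn\le\Lambda^2$. So the $L^4$ norm of $|X_t-X_{\bar t}|$ is at most

$$C\big(h\Lambda^{3/2}+\sqrt{hmn}\big)\le C\Lambda\sqrt h .$$

Finally,

$$|b(X)-b(X')|\le\big(\|A\|+3|X|^2+3|X'|^2\big)\,|X-X'| .$$

The Cauchy–Schwarz inequality now bounds the relative entropy by $CT\Lambda^4h$. This is at most $\varepsilon^2/2$ when the constant in Theorem 2(i) is large enough. Pinsker's inequality gives $d_{\rm TV}(X_T,\hat X_N)\le\varepsilon/2$. ∎

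## References

[1] A. Maillard, F. Krzakala, M. Mézard, L. Zdeborová. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.*, 2022. arXiv:2110.08775.

[2] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, L. Zdeborová. Phase transitions and sample complexity in Bayes-optimal matrix factorization. *IEEE Trans. Inf. Theory* 62, 2016.

[3] A. Moitra, A. Risteski. Fast convergence for Langevin diffusion with manifold structure. arXiv:2002.05576.

[4] R. Ge, H. Lee, J. Lu, A. Risteski. Efficient sampling from the Bingham distribution. *ALT*, 2021. arXiv:2010.00137.

[5] A. S. Bandeira, A. Maillard, R. Nickl, S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381, 2023.

[6] A. Matytsin. On the large-N limit of the Itzykson–Zuber integral. *Nucl. Phys. B* 411, 1994.

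[7] A. Guionnet, O. Zeitouni. Large deviations asymptotics for spherical integrals. *J. Funct. Anal.* 188, 2002.

[8] A. Maillard, J.-C. Mourrat. Efficient computation of the asymptotics of extensive-rank HCIZ integrals. arXiv:2609.07771.

[9] J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory* 62, 2016.

[10] J. Leake, C. S. McSwiggen, N. K. Vishnoi. Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy. *STOC*, 2021.

[11] R. Gheissari, C. Grant, T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.

[12] Á. Capel, M. Castrillón-López, S. Iblisdir, A. Lucia, P. Páez-Velasco, D. Pérez-García. Rapid mixing for Gibbs measures in Riemannian manifolds. arXiv:2606.13453.

[13] A. Bodin, N. Macris. Gradient flow on extensive-rank positive semi-definite matrix denoising. *IEEE Information Theory Workshop*, 2023.

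[14] E. Oja, J. Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *J. Math. Anal. Appl.* 106, 1985.

[15] T. D. Sanger. Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks* 2, 1989.

[16] H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.* 108, 1963.

[17] F. Ledrappier, P. Lessa. Exact dimension of Furstenberg measures. *Geom. Funct. Anal.* 33, 2023.

[18] J. Douglas. Solution of the problem of Plateau. *Trans. Amer. Math. Soc.* 33, 1931.

[19] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[20] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.

[21] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.

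[22] A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B* 79, 2017.

[23] R. Liptser, A. Shiryaev. *Statistics of Random Processes I*, 2nd edition. Springer, 2001.
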